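\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\al}{\bs{\alpha}}
\newcommand{\bk}{\bs{k}}
\newcommand{\bq}{\bs{q}}
\newcommand{\bx}{\bs{x}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\allowdisplaybreaks

\begin{document}
\title{Tail asymptotics for the skew normal, uniformly in the skewness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fung and Seneta (2022) found the behaviour as $u\to0^+$ of $\lambda_L(u)=C(u,u)/u$, where $C$ is the bivariate skew normal copula with fixed skewness $\al$ and fixed correlation parameter $\rho$. We obtain results that are uniform in the parameters. Write $L=-\log u$. First, we approximate the copula, using bivariate normal cdf's, with relative error at most $9/L^2$ for all $\al$ and $\rho$; there is a version in every dimension. Second, for $|\rho|$ bounded away from $1$, a single explicit formula for $\lambda_L(u)$ holds uniformly over $|\al|=o(L^{1/4})$. For each $\rho\in(0,1)$ this range is best possible for that formula. Third, for each fixed $\rho$ we find the exact asymptotic form of $\sup_{\al}\lambda_L(u)$. It is regularly varying of index $\rho^2/(1-\rho^2)$ if $\rho<0$, is of order $(\log L)/L$ if $\rho=0$, and has an explicit positive limit if $\rho>0$. Tail independence is thus uniform in the skewness if and only if $\rho\le0$.
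\end{abstract}

\section{Introduction}

Let $\mathbf Z=(Z_1,Z_2)^\top$ have continuous marginal cdf's $F_1,F_2$ and copula $C$. Dependence between its lower extremes is measured by
\[
\lambda_L(u)=P\big(Z_1\le F_1^{-1}(u)\mid Z_2\le F_2^{-1}(u)\big)=\frac{C(u,u)}{u}.
\]
One speaks of tail independence if $\lambda_L(u)\to0$ as $u\to0^+$. If $C(u,u)$ is regularly varying at $0$, its index $\kappa$ is called the tail order.

We take $\mathbf Z\sim SN_2(\al,R)$, the skew normal law of Azzalini and Dalla Valle (1996). Its density is $2\phi_2(\mathbf z,R)\Phi(\al^\top\mathbf z)$, where $\al\in\R^2$ and the correlation matrix $R$ has off-diagonal entry $\rho\in(-1,1)$. Throughout,
\[
L=-\log u,\qquad s=\sqrt{2L},\qquad b=\sqrt{1-\rho^2},\qquad t_+=\max(t,0).
\]
The margin $Z_i$ has density $f_i(z)=2\phi(z)\Phi(\lambda_iz)$, where
\[
\lambda_i=\frac{\alpha_i+\rho\alpha_{3-i}}{\sqrt{1+\alpha_{3-i}^2b^2}}.
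\qquad\text{We put}\quad k_i=\frac1{\sqrt{1+(\lambda_i)_+^2}},\quad \bk=(k_1,k_2)^\top .
\]

Fung and Seneta (2016) determined the rate at which $\lambda_L(u)\to0$ when $\alpha_1=\alpha_2$. Fung and Seneta (2022) treated unequal skewness by evaluating the two conditional probabilities whose sum is $dC(u,u)/du$ (their Theorem 2). Their Theorem 3 may be summarised as follows.

\begin{thmx}\label{A}
Fix $\al$ and $\rho$. As $u\to0^+$,
\[
\frac{dC(u,u)}{du}\sim\tau_1u^\theta L^{\tau_2},\qquad \lambda_L(u)\sim\frac{\tau_1}{\theta+1}u^\theta L^{\tau_2},
\]
with $\theta>0$. The constants are listed in nine cases, according to the signs of $\lambda_1$, $\lambda_2$ and $\al^\top\bk$.
\end{thmx}

This is a pointwise statement. The slowly varying factor jumps when one of the signs changes, and nothing is said about how small $u$ must be for a given $\al$. The issue is a real one. At $\rho=0.8$, for example, $\lambda_L(u)\to0$ for every $\al$, whereas we shall see that $\sup_{\al}\lambda_L(u)\to0.527\ldots$.

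We strengthen Theorem \ref{A} in three ways. Theorem \ref{T2} approximates the copula and the conditional probabilities, with error bounds valid on the whole parameter space. Theorem \ref{T3} replaces the nine cases by one formula, uniform for $|\rho|\le\rho_0<1$ and $|\al|=o(L^{1/4})$, and shows that this range is sharp when $\rho>0$. Theorem \ref{T4} gives, for each fixed $\rho$, the exact asymptotic form of $\sup_{\al}\lambda_L(u)$.

Upper-tail results for fixed parameters and non-negative $\rho$ appear in Beranger et al.\ (2017, 2019). Joe and Li (2019) obtain tail densities when the margins are tail equivalent. Varying parameters have been studied in triangular arrays of the type of H\"usler and Reiss (1989), by Hashorva and Ling (2016) and Beranger et al.\ (2019). That work finds limit laws for maxima as the correlation tends to $1$. Our concern is with relative errors, and in Theorem \ref{T4} the correlation stays fixed.

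\section{Evaluation}

Let $(X_0,X_1,X_2)$ be normal with standard margins, with $\mathrm{corr}(X_1,X_2)=\rho$ and $\mathrm{corr}(X_0,X_i)=\delta_i=\lambda_i/\sqrt{1+\lambda_i^2}$. Then $\mathbf Z$ has the law of $(X_1,X_2)$ given $X_0>0$. The map $\al\mapsto\bs\delta$ is a bijection of $\R^2$ onto the ellipse $\bs\delta^\top R^{-1}\bs\delta<1$ (Azzalini and Capitanio, 1999). With $q_i=F_i^{-1}(u_i)$,
\begin{equation}\label{cop}
C(u_1,u_2)=2P(-X_0\le0,\ X_1\le q_1,\ X_2\le q_2).
\end{equation}
The same representation, with $d+1$ normal variables, holds for $SN_d(\al,R)$.

Write $\partial_jC=\partial C/\partial u_j$, and let $\Phi_2(\cdot,\cdot\,;r)$ be the standard bivariate normal cdf with correlation $r$. Dividing the joint density by $f_2$ gives
\begin{align}
\partial_2C&=P(Z_1\le q_1\mid Z_2=q_2)\notag\\
&=\frac1{\Phi(x_2)}\int_{-\infty}^{x_1}\phi(z)\Phi\big(\alpha_1bz+(\alpha_2+\rho\alpha_1)q_2\big)\,dz
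=\frac{\Phi_2(x_1,x_2;r)}{\Phi(x_2)},\label{cond}
\end{align}
where $x_1=(q_1-\rho q_2)/b$, $x_2=\lambda_2q_2$ and $r=-\alpha_1b/\sqrt{1+\alpha_1^2b^2}$.

Both (\ref{cop}) and (\ref{cond}) involve normal orthant probabilities. Their asymptotics are known for a fixed covariance matrix (Savage, 1962; Hashorva and H\"usler, 2003). Here the matrix may approach singularity, so we need an error bound that does not involve it.

\begin{Theorem}\label{T1}
Let $\mathbf X\sim N_n(\mathbf0,\Sigma)$, where $\Sigma$ is a non-singular correlation matrix, and let $P=P(\mathbf X\le\bx)$. Put $D_i=\sum_j\Sigma_{ij}\,\partial/\partial x_j$ and
\[
\Lambda=\max_{1\le i\le n}\Lambda_i,\qquad
\Lambda_i=\tfrac12\Big\{\sqrt{(D_i^2P)^2+4(D_iP)^2}-D_i^2P\Big\}.
\]
Then, for all $n$, $\Sigma$ and $\bx\in\R^n$,
\[
0\le1-\frac\Lambda P\le\epsilon^2,\qquad\text{where }\epsilon=\frac{n}{\log(1/P)}.
\]
As $\epsilon\to0$ the upper bound can be replaced by $(\frac14+o(1))\epsilon^2$, and the constant $\frac14$ cannot be reduced.
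\end{Theorem}

The proof is in Appendix \ref{AppA}. Only derivatives of $P$ enter $\Lambda$, so it is expressed through normal densities and normal cdf's of dimension at most $n-1$. For $n=2$ and correlation $r$, put $v_i=(x_{3-i}-rx_i)/\sqrt{1-r^2}$ and $P_i=\phi(x_i)\Phi(v_i)$. Then
\begin{equation}\label{n2}
D_iP=P_i+rP_{3-i},\qquad
D_i^2P=-x_iP_i-r^2x_{3-i}P_{3-i}+r\sqrt{1-r^2}\,\phi(x_1)\phi(v_1).
\end{equation}

For $n=1$, the inequality $\Lambda\le P$ is that of Birnbaum (1942). The moment identities behind it in higher dimensions go back to Tallis (1961). The idea of bounding a measure by combining boundary identities with positivity of moment matrices is used by Lasserre (2017, 2019). Our contribution in Theorem \ref{T1} is the uniform bound on the relative error.

\section{Preliminary Lemmas}

Let $\zeta(t)=\phi(t)/\Phi(-t)$. We use the classical facts $0<\zeta'<1$ (Sampford, 1953) and $t<\zeta(t)<t+1/t$ for $t>0$. Together with $\zeta(t)\le2\phi(t)$ for $t\le0$, they give $0<\zeta(t)-t_+\le\min(1,1/|t|)$. Define
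\[
H(t)=\Phi(-t)e^{t_+^2/2},\qquad Q(\bx)=\bx^\top R^{-1}\bx+(\al^\top\bx)_+^2 .
\]
Since $(\log H)'(t)=t_+-\zeta(t)$, the function $H$ is decreasing and
\begin{equation}\label{H}
\Big|\log\frac{H(t)}{H(t')}\Big|\le|t-t'|,\qquad
\Big|\log\frac{H(t)}{H(t')}\Big|\le\Big|\log\frac t{t'}\Big|\quad\text{if }tt'>0.
\end{equation}
The first lemma is a version, uniform in $\lambda_i$, of the quantile expansion of Fung and Seneta (2018). Put
\[
\ell_i=\frac{\sqrt{\pi L}}{k_iH(\lambda_ik_is)},\qquad y_i=-\frac{F_i^{-1}(u)}{k_i}.
\]

\begin{Lemma}\label{L1}
(i) For all $\lambda_i\in\R$ and $y>0$, we have $f_i(-k_iy)=2\phi(y)H(\lambda_ik_iy)$ and
\[
1-\frac2{y^2}\le\frac{yF_i(-k_iy)}{k_if_i(-k_iy)}\le1 .
\]
(ii) As $u\to0^+$, uniformly in $\lambda_i\le s^3$, we have $\log\ell_i=O(\log s)$ and
\begin{gather*}
e^{-y_i^2/2}=u\ell_i\Big\{1+O\Big(\frac{\log s}{s^2}\Big)\Big\},\qquad
y_i=s-\frac{\log\ell_i}s+O\Big(\frac{\log^2s}{s^3}\Big),\\
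f_i(F_i^{-1}(u))=\frac{us}{k_i}\Big\{1+O\Big(\frac{\log s}{s^2}\Big)\Big\}.
\end{gather*}
\end{Lemma}

Next define
\[
\bs\beta=\tfrac12\nabla Q(\bk)=R^{-1}\bk+(\al^\top\bk)_+\al,\qquad w_i=k_i\beta_i,\qquad\kappa=w_1+w_2=Q(\bk).
\]

\begin{Lemma}\label{L2}
For $j=1,2$, we have $\min_{x_{3-j}}Q(\bx)=x_j^2+(\lambda_jx_j)_+^2$ and $\beta_j\ge1/(2+|\al|)$.
\end{Lemma}

The last lemma passes from the derivatives of $C$ to $C$ itself. For fixed parameters this step can be made by regular variation, which is not available here.

\begin{Lemma}\label{L3}
Let $u_1=u_2=u$, suppose that $q_1,q_2<0$, and put $\mu=\min\{Q(\bx):\bx\ge-\bq\}$. Then, for $j=1,2$, we have $\mu\ge y_j^2$ and
\[
\Big|\frac1C\sum_{i=1}^2|q_i|f_i(q_i)\,\partial_iC-\mu\Big|\le3,\qquad
(y_j^2-3)\,\partial_jC\le(y_j^2+3)\lambda_L(u)+6 .
\]
\end{Lemma}

These lemmas are proved in Appendix \ref{AppB}.

\section{Two Applications of Theorem \ref{T1}}

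Let $\widehat C=2\Lambda$, where $\Lambda$ is formed for the orthant probability in (\ref{cop}), or for its analogue in dimension $d$. For $d=2$, let $\widehat C_2=\Lambda/\Phi(x_2)$, where $\Lambda$ is now formed from (\ref{cond}) and (\ref{n2}). Define $\widehat C_1$ by interchanging subscripts. Apart from the marginal quantiles, $\widehat C_1$ and $\widehat C_2$ involve only $\phi$, $\Phi$ and square roots.

\begin{Theorem}\label{T2}
(a) For every $SN_d(\al,R)$ with $R$ non-singular, and every $\mathbf u\in(0,1)^d$,
\[
0\le1-\frac{\widehat C(\mathbf u)}{C(\mathbf u)}\le\frac{(d+1)^2}{\log^2(2/C(\mathbf u))}\le\frac{(d+1)^2}{\log^2(2/\min_iu_i)}.
\]
(b) For $d=2$, all $\al$ and $\rho$, all $(u_1,u_2)\in(0,1)^2$, and $j=1,2$,
\[
0\le1-\frac{\widehat C_j}{\partial_jC}\le\frac4{\log^2(\partial_jC)} .
\]
(c) For $d=2$ and $u_1=u_2=u$, along any sequence $(u,\al,\rho)$ such that $u\max(1,\lambda_1,\lambda_2)\to0$ and $\lambda_L(u)\to0$,
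\[
\frac{dC(u,u)}{du}\sim\widehat C_1+\widehat C_2,\qquad
C(u,u)\sim\frac1\mu\sum_{j=1}^2|q_j|f_j(q_j)\widehat C_j .
\]
\end{Theorem}

\begin{proof}
For (a), apply Theorem \ref{T1} with $n=d+1$ and $P=C/2\le\min_iu_i/2$. For (b), apply it with $n=2$ and $P=\Phi(x_2)\partial_2C\le\partial_2C$, and use symmetry.

For (c), fix $y\ge2$. Since $\lambda_jk_j\le1$, Lemma \ref{L1}(i) gives $F_j(-k_jy)\ge k_j\phi(y)H(y)/y$. This eventually exceeds $u$, because $u/k_j\to0$. Hence $y_j\to\infty$. Lemma \ref{L3} now shows that $\mu\to\infty$ and $\partial_jC\to0$. So $\partial_jC\sim\widehat C_j$ by (b), and both assertions follow, the second from Lemma \ref{L3}.
\end{proof}

Part (b) replaces the three cases of Theorem 2 of Fung and Seneta (2022) by one formula with an explicit error bound, and it includes the case $\alpha_1=0$.

\section{Asymptotic form under growing skewness}

We now eliminate the quantiles. Put $M=1+|\al|$ and
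\[
G(u)=\frac{H(s\,\al^\top\bk)}{2\pi b\,\beta_1\beta_2\,L}\,(u\ell_1)^{w_1}(u\ell_2)^{w_2},
\qquad\varepsilon=\frac{M(M+\log s)}s .
\]

\begin{Theorem}\label{T3}
(a) Fix $\rho_0<1$. Let $u\to0^+$, and let $\al$ and $\rho$ vary with $u$ subject to $|\rho|\le\rho_0$ and $|\al|=o(L^{1/4})$. Then $\varepsilon\to0$ and
\[
C(u,u)=G(u)\{1+O(\varepsilon)\},\qquad
\partial_1C+\partial_2C=\frac{\kappa G(u)}u\{1+O(\varepsilon)\},
\]
where the derivatives are taken at $(u,u)$ and the implied constants depend only on $\rho_0$.

(b) For every $\rho\in(0,1)$ and every $c>0$ there are $\al(u)$, with $|\al(u)|\le cL^{1/4}$ for small $u$, such that $C(u,u)/G(u)$ has a limit strictly less than $1$.
\end{Theorem}

The proof is in Appendix \ref{AppC}. To recover Theorem \ref{A}, with $\theta=\kappa-1$, fix the parameters and insert
\[
\ell_i\sim\begin{cases}2\pi\lambda_iL,&\lambda_i>0,\\2\sqrt{\pi L},&\lambda_i=0,\\\sqrt{\pi L},&\lambda_i<0,\end{cases}
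\qquad
H(s\,\al^\top\bk)\sim\begin{cases}(2\sqrt{\pi L}\,\al^\top\bk)^{-1},&\al^\top\bk>0,\\1/2,&\al^\top\bk=0,\\1,&\al^\top\bk<0.\end{cases}
\]
Thus $H$ describes the transitions between the cases. If $\lambda_1,\lambda_2<0$, for instance, then $\al^\top\bk<0$ and $w_i=1/(1+\rho)$. This gives
\[
\frac{dC(u,u)}{du}\sim\sqrt{\frac{1+\rho}{1-\rho}}\,(\pi L)^{-\rho/(1+\rho)}u^{(1-\rho)/(1+\rho)},
\]
which is case 1 of Fung and Seneta (2022, Theorem 3). The constant printed in their case 4(a) needs correcting. At $\rho=\alpha_1=0<\alpha_2$ it equals $1+\sqrt\pi$, but the components are then independent and $dC(u,u)/du=2u$. Our formula gives $G(u)=u^2$ and $\kappa=2$ there.

\section{Maximisation over the skewness}

Finally we remove all restrictions on $\al$ and ask for the best rate of tail independence that holds for every skewness at once. For $0<x<1$ let
\[
T(x)=\max_{t>0}(e^{-xt}-e^{-t})=(1-x)x^{x/(1-x)},\qquad\text{and let}\quad
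c_*=\max_{x>0}\frac{x\phi(x)}{\Phi(x)}\approx0.2945 .
\]
The function $T$ is decreasing.

\begin{Theorem}\label{T4}
Fix $\rho\in(-1,1)$. As $u\to0^+$,
\[
\sup_{\al\in\R^2}\lambda_L(u)\sim
\begin{cases}
\dfrac{b^3\,T(b)}{2|\rho|}\,(\pi L)^{\frac1{2b^2}-1}\,u^{\rho^2/b^2},&\rho<0;\\[3mm]
\dfrac{c_*\log L}{2L},&\rho=0;\\[3mm]
1-T\Big(\dfrac{1-b}{1+b}\Big),&\rho>0.
\end{cases}
\]
In particular, $\lambda_L(u)\to0$ uniformly in $\al$ if and only if $\rho\le0$.
\end{Theorem}

The proof is in Appendix \ref{AppD}. Since $|\lambda_i|\le2|\al|$, it follows that for fixed $\rho\le0$ the formulae of Theorem \ref{T2}(c) hold uniformly over $|\al|=o(1/u)$. Replacing $\al$ by $-\al$ turns all our results into results on the upper tail.

\appendix

\section{Proof of Theorem \ref{T1}}\label{AppA}

Let $K=\{\mathbf X\le\bx\}$, and let $m_i$ and $\sigma_i^2$ be the mean and variance of $X_i$ given $K$. Differentiating $E(e^{tX_i-t^2/2};K)=P(\mathbf X\le\bx-t\Sigma\mathbf e_i)$ at $t=0$ gives
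\[
E(X_i;K)=-D_iP,\qquad E(X_i^2-1;K)=D_i^2P .
\]
Hence the matrix $\big(E(X_i^{j+l};K)\big)_{j,l=0,1}$ has least eigenvalue $P-\Lambda_i$. This eigenvalue is at least the determinant divided by the trace, and at most the Rayleigh quotient of $(-m_i,1)$. So
\begin{equation}\label{ray}
\frac{\sigma_i^2}{1+m_i^2+\sigma_i^2}\le1-\frac{\Lambda_i}P\le\frac{\sigma_i^2}{1+m_i^2}.
\end{equation}

Put $\gamma_i=x_i-m_i>0$ and $\tau_i=P^{-1}\partial P/\partial x_i$. Given $K$, the variable $x_i-X_i$ has a log-concave density on $[0,\infty)$ (Pr\'ekopa, 1973), with value $\tau_i$ at $0$. Its hazard rate is therefore increasing. Consequently its survival function is at most $e^{-\tau_it}$, and its standard deviation is at most its mean (Barlow and Proschan, 1975). Thus $\tau_i\le1/\gamma_i$ and $\sigma_i\le\gamma_i$, and (\ref{ray}) gives
\[
0\le1-\Lambda/P\le\eta^2,\qquad\eta=\min_i\frac{\gamma_i}{\sqrt{1+m_i^2}} .
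\]

It remains to bound $\eta$. Since $\mathbf m=-\Sigma\bs\tau$, we have $\mathbf m^\top\Sigma^{-1}\mathbf m=-\bs\tau^\top\mathbf m\le\sum_i|m_i|/\gamma_i$. The orthant contains $\mathbf m+B$, where $B=\prod_i[-\gamma_i,\gamma_i]$. By the symmetry of $B$,
\[
P\ge e^{-\mathbf m^\top\Sigma^{-1}\mathbf m/2}E\{\cosh(\mathbf m^\top\Sigma^{-1}\mathbf X);\mathbf X\in B\}
\ge e^{-\mathbf m^\top\Sigma^{-1}\mathbf m/2}P(\mathbf X\in B).
\]
The inequality of \v Sid\'ak (1967) states that $P(\mathbf X\in B)\ge\prod_i(2\Phi(\gamma_i)-1)$. Therefore
\begin{equation}\label{key}
\log\frac1P\le\sum_{i=1}^n\Big\{\frac{|m_i|}{2\gamma_i}-\log(2\Phi(\gamma_i)-1)\Big\}.
\end{equation}

For $p\in(0,1)$, the bound $-\log p\le(1-p)/\sqrt p$ gives $\log p\,\log(1-p)\le\frac12$. Take $p=2\Phi(-\gamma)$, which is at most $e^{-\gamma\zeta(0)}$ with $\zeta(0)=\sqrt{2/\pi}$. We obtain $-\log(2\Phi(\gamma)-1)\le\sqrt{\pi/8}/\gamma$. As $\frac14+\frac\pi8<1$, the Cauchy--Schwarz inequality shows that each summand in (\ref{key}) is at most $\sqrt{1+m_i^2}/\gamma_i\le1/\eta$. Hence $\eta\le\epsilon$.

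If $\epsilon\to0$, then $\eta\to0$. Using $|m_i|/\gamma_i\le1/\eta$ and $\gamma_i\ge\eta$ in (\ref{key}), we get $1/\epsilon\le1/(2\eta)+O(\log(1/\eta))$. So $\eta\le(\frac12+o(1))\epsilon$. Finally, take $\Sigma=I$ and all $x_i=-t$, with $t\to\infty$. Then $m_i\sim-t$, $\sigma_i\sim1/t$ and $\epsilon\sim2/t^2$, so (\ref{ray}) gives $1-\Lambda/P\sim\epsilon^2/4$.\qed

\section{Proof of Lemmas \ref{L1} to \ref{L3}}\label{AppB}

\subsection{Proof of Lemma \ref{L1}}

We omit the subscript $i$. The formula for $f$ follows from the definitions of $H$ and $k$, and it gives $F(-ky)=2k\int_y^\infty\phi(z)H(\lambda kz)\,dz$. For $z\ge y$, (\ref{H}) shows that
\[
2-\frac zy\le\frac yz\le\frac{H(\lambda kz)}{H(\lambda ky)}\le\frac zy .
\]
Integrate against $\phi$, using $\int_y^\infty z\phi(z)\,dz=\phi(y)$ and $\Phi(-y)\ge\phi(y)(y^{-1}-y^{-3})$. This proves (i).

If $\lambda\le s^3$, then $k\ge1/(1+s^3)$ and $H(y)\le H(\lambda ky)\le1$. So $\log\ell=O(\log s)$, and (i) gives $\log F(-ky)=-y^2/2+O(\log s)$ for $s/2\le y\le2s$. The solution of $F(-ky)=u$ therefore lies in this interval and satisfies $y/s=1+O(s^{-2}\log s)$. By (\ref{H}), $H(\lambda ky)/H(\lambda ks)=1+O(s^{-2}\log s)$ also. Substituting into (i) gives the formulae for $e^{-y^2/2}$ and $f(F^{-1}(u))$. Taking logarithms and then a square root gives the formula for $y$.\qed

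\subsection{Proof of Lemma \ref{L2}}

With $z=(x_1-\rho x_2)/b$ and $a=\alpha_1b$,
\[
Q(\bx)=x_2^2+z^2+\big(az+\sqrt{1+a^2}\,\lambda_2x_2\big)_+^2 .
\]
Since $\min_z\{z^2+(az+t)_+^2\}=t_+^2/(1+a^2)$, the first assertion follows for $j=2$, and by symmetry for $j=1$.

In particular, the convex function $z\mapsto Q(z,k_2)$ has minimum $1$, attained at some $z_*$. Then $z_*^2+(\lambda_1z_*)_+^2\le Q(z_*,k_2)=1$, so $z_*\le k_1$ and $\beta_1\ge0$. Likewise $\beta_2\ge0$.

The derivative of $z\mapsto Q(z,k_2)/2$ increases at rate at least $b^{-2}$, so $Q(\bk)-1\le b^2\beta_1^2$. The function $z\mapsto Q(k_1,z)/2$ has minimum $1/2$, and its derivative increases at rate at most $b^{-2}+\alpha_2^2$. So $Q(\bk)-1\ge\beta_2^2/(b^{-2}+\alpha_2^2)$. Together these give $\beta_2\le(1+|\al|)\beta_1$. Hence
\[
1\le Q(\bk)=k_1\beta_1+k_2\beta_2\le(2+|\al|)\beta_1,
\]
and the same argument applies to $\beta_2$.\qed

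\subsection{Proof of Lemma \ref{L3}}

Let $\mathbf N$ be standard normal in $\R^3$. Let $K$ be a closed convex set with non-empty interior, and let $\mathbf p$ be its nearest point to the origin. For $t\le1$ we have $\mathbf p+t(K-\mathbf p)\subset K$. The derivative at $t=1$ of the probability of this set is therefore non-negative, which says that $E\{\mathbf N^\top(\mathbf N-\mathbf p)\mid K\}\le3$. Since $|\mathbf N|^2-|\mathbf p|^2\le2\mathbf N^\top(\mathbf N-\mathbf p)$, we obtain the standard bound
\begin{equation}\label{six}
0\le E(|\mathbf N|^2\mid K)-|\mathbf p|^2\le6 .
\end{equation}
A change of variable also gives
\begin{equation}\label{dil}
-\frac d{dt}P(\mathbf N\in tK)\Big|_{t=1}=E(|\mathbf N|^2-3;K).
\end{equation}

Put $\mathbf Y=R^{1/2}(N_1,N_2)^\top$, $K_j=\{Y_j\le q_j,\ N_3\le\al^\top\mathbf Y\}$ and $K=K_1\cap K_2$. Then $P(K_j)=u/2$ and $P(K)=C(u,u)/2$. The squared distance of $K$ from the origin is $\mu$. That of $K_j$ is $y_j^2$, by Lemma \ref{L2}, so $\mu\ge y_j^2$. Dilating these sets by $t$ replaces $\bq$ by $t\bq$.

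Applied to $K$, (\ref{six}) and (\ref{dil}) give the first inequality. Applied to $K_j$, they give $|q_j|f_j(q_j)\ge u(y_j^2-3)$. Hence $(y_j^2-3)\partial_jC\le(\mu+3)\lambda_L(u)$. Finally $|\mathbf N|^2\ge\mu$ on $K$, so Markov's inequality on $K_j$ and (\ref{six}) give $(\mu-y_j^2)\lambda_L(u)\le6$. The second inequality follows.\qed

\section{Proof of Theorem \ref{T3}}\label{AppC}

(a) The hypothesis says that $M^2=o(s)$, so $\varepsilon\to0$. Let $\bx=-\bq=s\bk+\bs\Delta$. As $|\lambda_i|\le2M$, Lemma \ref{L1} applies and gives
\[
\Delta_i=-k_is^{-1}\log\ell_i+O(s^{-3}\log^2s)=O(s^{-1}\log s).
\]
The density of $-\mathbf Z$ is
\[
p(\bx)=2\phi_2(\bx,R)\Phi(-\al^\top\bx)=\frac{e^{-Q(\bx)/2}H(\al^\top\bx)}{\pi b}.
\]
The gradient $\nabla Q$ is positively homogeneous of degree one and has Lipschitz constant $O(M^2)$. Also $|\bs\beta|=O(M^2)$. Hence
\[
\tfrac12Q(\bx)=\kappa L+s\bs\beta^\top\bs\Delta+O(M^2|\bs\Delta|^2)
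=\kappa L-\sum_iw_i\log\ell_i+O\Big(\frac{M^2\log^2s}{s^2}\Big).
\]
Using (\ref{H}) to replace $H(\al^\top\bx)$ by $H(s\,\al^\top\bk)$, we obtain
\begin{equation}\label{px}
\frac{p(\bx)}{s^2\beta_1\beta_2}=G(u)\Big\{1+O\Big(\frac{M\log s}s\Big)\Big\}.
\end{equation}
So far we have used only that $M\log s=o(s)$.

We next apply to $p$ the argument of Savage (1962) for the normal Mills ratio. The gradient of $-\log p$ at $\bx$ is
\[
\mathbf g=R^{-1}\bx+\zeta(\al^\top\bx)\al=\tfrac12\nabla Q(\bx)+O(M)=s\bs\beta+O(M+M^2s^{-1}\log s).
\]
By Lemma \ref{L2}, $\beta_i\ge1/(2M)$, so $g_i=s\beta_i\{1+O(\varepsilon)\}$. The Hessian of $-\log p$ is $R^{-1}+\zeta'\al\al^\top$, which is positive definite with norm $O(M^2)$ everywhere. Thus, for all $\mathbf h$,
\[
1-O(M^2|\mathbf h|^2)\le\frac{p(\bx+\mathbf h)}{p(\bx)e^{-\mathbf g^\top\mathbf h}}\le1 .
\]
Now $M^2/g_i^2=O(M^4/s^2)=O(\varepsilon^2)$. Integrating over the positive quadrant and along its edges gives
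\[
C(u,u)=\frac{p(\bx)}{g_1g_2}\{1+O(\varepsilon^2)\},\qquad
f_j(q_j)\,\partial_jC=\frac{p(\bx)}{g_{3-j}}\{1+O(\varepsilon^2)\}.
\]
With (\ref{px}), the first relation gives $C(u,u)=G(u)\{1+O(\varepsilon)\}$. With Lemma \ref{L1}(ii), the second gives $\partial_jC=w_jG(u)u^{-1}\{1+O(\varepsilon)\}$. Summing over $j$ completes (a).

(b) For $k\in(\rho,1)$ put
\[
\alpha_1=\frac{\sqrt{1-k^2}}{k(k-\rho)},\qquad\alpha_2=-k\alpha_1 .
\]
The identity $(1-\rho k)^2-(1-k^2)b^2=(k-\rho)^2$ shows that $\lambda_1=\sqrt{1-k^2}/k$. Also $\lambda_2<0$. So $\bk=(k,1)^\top$, $\al^\top\bk=0$ and $\bs\beta=b^{-2}(k-\rho,1-\rho k)^\top$.

Given $\tau>0$, choose $k=k(u)\downarrow\rho$ so that $\alpha_1^2=\tau s/(\rho b)$. For small $\tau$ we then have $|\al|\le cL^{1/4}$. Since $\alpha_1\beta_1\to1/(\rho b)$ and $\beta_2\to1$,
\[
s\beta_i\to\infty,\qquad\frac{\alpha_1}{s\beta_1}\to\tau,\qquad\frac{\alpha_2}{s\beta_2}\to0 .
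\]
Moreover $\al^\top\bx=\al^\top\bs\Delta\to0$ and $(R^{-1}\bx)_i\sim s\beta_i$. Substitute $h_i=z_i/(s\beta_i)$ in $C(u,u)=\int_{\mathbf h>0}p(\bx+\mathbf h)\,d\mathbf h$. Relation (\ref{px}) still applies, and dominated convergence gives
\[
\frac{C(u,u)}{G(u)}\to2\int_0^\infty e^{-z}\Phi(-\tau z)\,dz<1 .
\]
This proves (b).\qed

\section{Proof of Theorem \ref{T4}}\label{AppD}

For fixed $u$, the right side of (\ref{cop}) extends continuously to those boundary points of the ellipse at which $|\delta_1|,|\delta_2|<1$. We may therefore use such points for lower bounds. For upper bounds, take any sequence $(u,\al)$ with $u\to0$ and, by symmetry, $\lambda_1\ge\lambda_2$. Passing to subsequences, we may assume that each parameter below converges in $[-\infty,\infty]$ and that one of the listed cases holds throughout. We write $C$ for $C(u,u)$.

We use two decompositions. The first is $X_i=\delta_iX_0+\sqrt{1-\delta_i^2}\,V_i$. Here $(V_1,V_2)$ is independent of $X_0$, and its correlation $\psi$ satisfies
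\begin{equation}\label{psi}
\rho=\delta_1\delta_2+\psi\sqrt{(1-\delta_1^2)(1-\delta_2^2)} .
\end{equation}
If $\lambda_1,\lambda_2$ are positive and bounded, then $y_i\sim s$ by Lemma \ref{L1}, and
\begin{equation}\label{ch}
C\le P(V_1+V_2\le-y_1-y_2)\le\exp\Big\{-\frac{(y_1+y_2)^2}{4(1+\psi)}\Big\}=u^{(2+o(1))/(1+\psi)} .
\end{equation}

The second decomposition, for $\lambda_1>0$, is
\[
X_0=\delta_1X_1+k_1V,\qquad X_2=\rho X_1-bW,\qquad V=\nu W+\sqrt{1-\nu^2}\,W',
\]
where $X_1,W,W'$ are independent standard normal variables. Every pair $\lambda_1>0$, $\nu\in[-1,1]$ gives a point of the closed ellipse, and
\begin{equation}\label{sec}
\delta_2=\rho\delta_1-bk_1\nu,\qquad C=2P(-V/\lambda_1<X_1\le q_1,\ X_2\le q_2).
\end{equation}
In particular $\delta_2\to\rho$ if $\lambda_1\to\infty$. Also $f_1\ge\phi$ on $(0,\infty)$, so $(q_1)_+=O(u)$.

\subsection{The case $\rho>0$}

Put $z_i=q_i\sqrt{1+\lambda_i^2}$. Given $X_0>0$ and $X_i\le q_i$, the variable $X_0$ has the log-concave density
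\[
p_i(t)=2\phi(t)\Phi(z_i-\lambda_it)/u,\qquad t>0 .
\]
Conditioning on $X_0$ gives
\begin{equation}\label{ov}
\lambda_L(u)\le\int_0^\infty\min(p_1,p_2)\,dt,\qquad\text{with equality if }\psi=1 .
\end{equation}
If $\lambda_i>0$, then $z_i=-y_i$. Recall that $\Phi(-y-h)\le\Phi(-y)e^{-yh}$ for $h\ge0$. We locate the mass of $p_i$ on the scale $1/s$.

(i) Suppose $\lambda_i\to\lambda\in(0,\infty)$. Then $y_i\sim s$ and $p_i(t/s)/p_i(0)\to e^{-\lambda t}$, with an integrable bound. So $s^{-1}p_i(t/s)\to\lambda e^{-\lambda t}$ in $L^1$.

(ii) Suppose $\lim\lambda_i\le0$. Then $\int_0^{A/s}p_i\to0$ for every $A$. Indeed, if $\lambda_i\le0$, then $p_i/\phi$ is non-decreasing, so $\int_0^tp_i\le2\Phi(t)-1$. If $\lambda_i\to0^+$, then $p_i$ is decreasing and $p_i(t/s)/p_i(0)\to1$, so $p_i(0)=o(s)$.

(iii) Suppose $\lambda_i\to\infty$. If $y_i\ge s/2$, then $1\le p_i(0)\int_0^\infty e^{-\lambda_iy_it}dt$, so $p_i(0)\ge\lambda_is/2$. If $y_i<s/2$, then $p_i(0)\ge2\phi(0)\Phi(-s/2)/u$. In both cases $p_i(0)/s\to\infty$. By log-concavity, $\int_{A/s}^\infty p_i\le e^{-Ap_i(0)/s}\to0$ for every $A>0$.

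If $\lambda_1\to\infty$, then $\lambda_2\to\rho/b\in(0,\infty)$, and $\lambda_L(u)\to0$ by (i), (iii) and (\ref{ov}). If $\lim\lambda_2\le0<\lim\lambda_1<\infty$, the same conclusion follows from (i) and (ii). If $\lim\lambda_1\le0$, then $q_i\sim-s$ and
\[
C\le2P(X_1+X_2\le q_1+q_2)\le u^{2/(1+\rho)+o(1)}=o(u).
\]

There remains the case $\lambda_i\to\tan\vartheta_i$ with $0<\vartheta_2\le\vartheta_1<\pi/2$. By (\ref{ch}), $\lambda_L(u)\to0$ unless $\psi\to1$. If $\psi\to1$, then (\ref{psi}) gives $\rho=\cos(\vartheta_1-\vartheta_2)$. With $x=\tan\vartheta_2/\tan\vartheta_1$, this implies
\[
b=\sin(\vartheta_1-\vartheta_2)\le\frac{\sin(\vartheta_1-\vartheta_2)}{\sin(\vartheta_1+\vartheta_2)}=\frac{1-x}{1+x},
\qquad\text{that is,}\quad x\le\frac{1-b}{1+b}.
\]
By (i), the integral in (\ref{ov}) tends to $\int_0^\infty\min(e^{-t},xe^{-xt})\,dt=1-T(x)$. This proves the upper bound. The choice $\psi=1$, $\vartheta_{1,2}=\frac\pi4\pm\frac12\arccos\rho$ gives equality throughout.

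\subsection{Reduction for $\rho\le0$}

Suppose that $\lambda_1$ is bounded above, so that $\lim k_1>0$ and $q_i\sim-k_is$. If $\lambda_2\le0$, then $k_2=1$. As $R^{-1}\bq\le\mathbf0$, Chernoff's bound gives
\[
C\le2e^{-\bq^\top R^{-1}\bq/2}\le u^{(1+k_1^2)/b^2+o(1)} .
\]
If $\lambda_2>0$, then $\psi\le\rho$ by (\ref{psi}), and (\ref{ch}) gives $C\le u^{2/b^2+o(1)}$. Both bounds are negligible compared with the asserted value of $\sup_{\al}C$, which is $u^{1/b^2+o(1)}$. We may thus assume from now on that $\lambda_1\to\infty$.

\subsection{The case $\rho<0$}

Here $\lambda_2\to\rho/b<0$. By Lemma \ref{L1}, $q_2=-y_2\sim-s$ and $e^{-y_2^2/2}\sim u\sqrt{\pi L}$. Let $A=\{X_1\le0,\ X_2\le q_2\}$, $g_1=|\rho|y_2/b^2$ and $g_2=y_2/b^2$. For $z_1,z_2\ge0$, the ratio of the density of $(X_1,X_2)$ at $(-z_1/g_1,\,q_2-z_2/g_2)$ to its value at $(0,q_2)$ is at most $e^{-z_1-z_2}$, and tends to $e^{-z_1-z_2}$. Hence
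\begin{equation}\label{PA}
2P(A)\sim\frac{e^{-y_2^2/(2b^2)}}{\pi b\,g_1g_2}\sim\frac{b^3}{2|\rho|}(\pi L)^{\frac1{2b^2}-1}u^{1/b^2}.
\end{equation}
Moreover, given $A$, the variables $U=-g_1X_1$ and $g_2(q_2-X_2)$ converge in law to independent standard exponential variables. It follows that, given $A$, we have $W/s\to1/b$ and $V/s-\nu/b\to0$ in probability.

The part of (\ref{sec}) on which $X_1>0$ is at most
\[
2(q_1)_+\,\Phi\big((q_2+(q_1)_+)/b\big)\le u^{1+1/b^2+o(1)}=o(P(A)).
\]
With $t=g_1s/\lambda_1$ we therefore have
\[
\frac C{2P(A)}=P\big(-g_1q_1\le U<tV/s\mid A\big)+o(1).
\]
Let $t\to t_0$ and $\nu\to\nu_0$. If $t_0=0$, the right side tends to $0$. Otherwise $\lambda_1=O(s^2)$, and Lemma \ref{L1} gives $-q_1\sim s/\lambda_1$, that is, $-g_1q_1\sim t$. The limit is then $0$ if $t_0=\infty$, and otherwise it is
\[
(e^{-t_0}-e^{-t_0\nu_0/b})_+\le\max_{t>0}(e^{-t}-e^{-t/b})=T(b).
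\]
Equality is attained by taking $\nu=1$ and $\lambda_1=|\rho|s^2/(b^2t_0)$, with $t_0$ the maximiser. Together with (\ref{PA}), this proves the assertion.

\subsection{The case $\rho=0$}

Now $X_2=-W$, and $\delta_2=-k_1\nu\to0$, so $q_2\sim-s$. Put $\xi=-\lambda_1q_1$ and
\[
\omega(v)=\{\Phi(v/\lambda_1)-\Phi(\xi/\lambda_1)\}_+\le\lambda_1^{-1}\phi(\xi_+/\lambda_1)(v-\xi)_+ .
\]
Integrating out $X_1$ gives
\begin{equation}\label{om}
u=2E\,\omega(V),\qquad C=2E\{\omega(V);\,W\ge-q_2\}.
\end{equation}
If $\nu\le0$, then $E\{\omega(V)\mid W\}$ is non-increasing in $W$. So $C\le u\Phi(q_2)=u^{2+o(1)}$, which is negligible.

Assume then that $\nu>0$, so that $\lambda_2<0$ and $q_2=-y_2$. From the form of $f_2$,
\[
2\Phi(-y_2)\Phi(|\lambda_2|y_2)\le u\le2\Phi(-y_2),\qquad\text{and so}\quad y_2^2=s^2-2\log s+O(1).
\]
Among events of a given probability, the integral of an increasing function of $V$ is largest over an upper tail of $V$. Hence
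\[
E\{(V-\xi)_+\mid W\ge y_2\}\le E\{(V-\xi)_+\mid V\ge y_2\}\le(y_2-\xi)_++1/y_2 .
\]
Substituting into (\ref{om}),
\begin{equation}\label{ub}
\lambda_L(u)\le\frac{\phi(\xi_+/\lambda_1)}{\lambda_1\Phi(|\lambda_2|y_2)}\Big\{(y_2-\xi)_++\frac1{y_2}\Big\}.
\end{equation}
If $\lambda_1>s^3$, then $(-\xi)_+=O(\lambda_1u)$ shows that (\ref{ub}) is $O(s^{-2})$, which is again negligible.

So let $\lambda_1\le s^3$, and put $c=-q_1=k_1y_1$. By Lemma \ref{L1}, and since $\ell_1\sim2\pi\lambda_1L$,
\[
\xi=\delta_1y_1\sim s,\qquad\lambda_1=\xi/c\sim s/c,\qquad
\xi^2=y_1^2-c^2=s^2-2\log(\lambda_1s^2)-c^2+O(1).
\]
Therefore
\begin{equation}\label{gap}
y_2-\xi=\frac{y_2^2-\xi^2}{y_2+\xi}=\frac{4\log s-2\log c+c^2+O(1)}{2s\{1+o(1)\}} .
\end{equation}
If $\nu\to\nu_0<1$, then $C\le2P(V+W\ge\xi+y_2)\le u^{2/(1+\nu_0)+o(1)}$, which is negligible. If $\nu\to1$, then $|\lambda_2|y_2\sim c$, so $\Phi(|\lambda_2|y_2)\sim\Phi(c)$. The function $c\phi(c)(1+|\log c|+c^2)$ is bounded on $(0,\infty)$. Hence (\ref{ub}) and (\ref{gap}) give
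\[
\lambda_L(u)\le\{1+o(1)\}\frac{c\phi(c)}{\Phi(c)}\,\frac{2\log s}{s^2}+O(s^{-2})
\le\{c_*+o(1)\}\frac{\log L}{2L}.
\]

For the lower bound, take $\nu=1$ and $\lambda_1=s/c_0$, where $c_0$ maximises $x\phi(x)/\Phi(x)$. Then $V=W$, $c\to c_0$ and $\lambda_2s\to-c_0$. Lemma \ref{L1} gives $2\Phi(-y_2)\sim u/\Phi(c_0)$. By (\ref{om}) and (\ref{gap}),
\[
\lambda_L(u)\ge\frac{2\Phi(-y_2)\,\omega(y_2)}u\sim\frac{\phi(c_0)}{\Phi(c_0)}\,\frac{y_2-\xi}{\lambda_1}\sim\frac{c_*\log L}{2L}.
\]
This completes the proof of Theorem \ref{T4}.\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Azzalini, A. and Capitanio, A. (1999). Statistical applications of the multivariate skew normal distribution. \emph{J. R. Stat. Soc. B} 61, 579--602.

Azzalini, A. and Dalla Valle, A. (1996). The multivariate skew-normal distribution. \emph{Biometrika} 83, 715--726.

Barlow, R. E. and Proschan, F. (1975). \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston.

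Beranger, B., Padoan, S. A. and Sisson, S. A. (2017). Models for extremal dependence derived from skew-symmetric families. \emph{Scand. J. Stat.} 44, 21--45.

Beranger, B., Padoan, S. A., Xu, Y. and Sisson, S. A. (2019). Extremal properties of the multivariate extended skew-normal distribution, Part B. \emph{Statist. Probab. Lett.} 147; arXiv:1810.00680.

Birnbaum, Z. W. (1942). An inequality for Mill's ratio. \emph{Ann. Math. Statist.} 13, 245--246.

Fung, T. and Seneta, E. (2016). Tail asymptotics for the bivariate skew normal. \emph{J. Multivariate Anal.} 144, 129--138.

Fung, T. and Seneta, E. (2018). Quantile function expansion using regularly varying functions. \emph{Methodol. Comput. Appl. Probab.} 20, 1091--1103.

Fung, T. and Seneta, E. (2022). Tail asymptotics for the bivariate skew normal in the general case. arXiv preprint, October 2022.

Hashorva, E. and H\"usler, J. (2003). On multivariate Gaussian tails. \emph{Ann. Inst. Statist. Math.} 55, 507--522.

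Hashorva, E. and Ling, C. (2016). Maxima of skew elliptical triangular arrays. \emph{Comm. Statist. Theory Methods} 45; arXiv:1312.2153.

H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 283--286.

Joe, H. and Li, H. (2019). Tail densities of skew-elliptical distributions. \emph{J. Multivariate Anal.} 171; arXiv:1901.06038.

Lasserre, J. B. (2017). Computing Gaussian \& exponential measures of semi-algebraic sets. \emph{Adv. Appl. Math.} 91; arXiv:1508.06132.

Lasserre, J. B. (2019). Volume of sublevel sets of homogeneous polynomials. \emph{SIAM J. Appl. Algebra Geom.} 3; arXiv:1810.10224.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} 24, 130--132.

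Savage, I. R. (1962). Mills' ratio for multivariate normal distributions. \emph{J. Res. Nat. Bur. Standards} 66B, 93--96.

\v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.

Tallis, G. M. (1961). The moment generating function of the truncated multi-normal distribution. \emph{J. R. Stat. Soc. B} 23, 223--229.
\par}
\end{document}
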